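\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the sub-determinant bound\\ on the diameter of polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $A\in\Z^{m\times n}$ have all sub-determinants in $[-\Delta,\Delta]$.
Bonifas, Di~Summa, Eisenbrand, H\"ahnle and Niemeier proved that
$P=\{x\in\R^n\colon Ax\le b\}$ has diameter $O(\Delta^2n^4\log n\Delta)$,
and $O(\Delta^2n^{3.5}\log n\Delta)$ when $P$ is a polytope. We give a short,
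elementary proof of the stronger bound $4\Delta n^2\ln(2n\Delta)$. Its main
step is to cut a convex body into pieces and translate them. It uses no
isoperimetric inequality and no surface measure, and it treats bounded,
unbounded and degenerate polyhedra alike. For totally unimodular matrices the
bound is $O(n^2\log n)$.
\end{abstract}

\section{Introduction}

The \emph{diameter} of a polyhedron $P=\{x\in\R^n\colon Ax\le b\}$ is the
maximum, over all vertices $u$ and $v$, of the number $d(u,v)$ of edges on a
shortest path from $u$ to $v$. Here $A$ is an $m\times n$ matrix, $b\in\R^m$,
and $P$ is always assumed to have a vertex, so that $A$ has rank $n$. The
polynomial Hirsch conjecture predicts a diameter polynomial in $m$ and $n$.
Kalai and Kleitman~\cite{KK} gave a quasi-polynomial bound, and
Santos~\cite{San} showed that the originally conjectured bound $m-n$ fails even
for polytopes.

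More is known when $A$ is integral and its sub-determinants are at most
$\Delta$ in absolute value. Dyer and Frieze~\cite{DF} obtained a polynomial
bound in the totally unimodular case $\Delta=1$. Bonifas et al.~\cite{BDEHN}
proved the bounds $O(\Delta^2n^{3.5}\log n\Delta)$ for polytopes and
$O(\Delta^2n^4\log n\Delta)$ for polyhedra. They use the isoperimetric
inequality of L\'evy for the first and that of Lov\'asz and Simonovits for the
second. Brunsch and R\"oglin~\cite{BR} constructed paths with the shadow vertex
method, and a new analysis of that method led Dadush and H\"ahnle~\cite{DH} to
the bound $O(\Delta^2n^3\log n\Delta)$. Applying their result after a change of
basis makes the dependence on $\Delta$ nearly linear; see Ekbatani, Natura and
V\'egh~\cite{ENV}, and Bludov et al.~\cite{Blu}, who obtain
$O(\Delta n^3\log n\Delta)$. There is also a spectral bound, due to Narayanan,
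Shah and Srivastava~\cite{NSS}, which depends on $b$ and $m$ as well.

The purpose of this note is to give a simpler proof of the theorem of Bonifas
et al. The proof yields the bound $4\Delta n^2\ln(2n\Delta)$, which implies
both of theirs and, to our knowledge, improves on the best earlier bound in
terms of $n$ and $\Delta$ by a factor of $n$. Its tools are linear programming
duality, Cramer's rule and Fatou's lemma.

\subsection*{The method of proof}

We choose a random objective function and show that every vertex is, in
expectation, close to the optimal one.

Let $a_1,\dots,a_m\in\Z^n$ be the rows of $A$. For a vertex $v$, the
\emph{normal cone} $C_v$ consists of the objectives $c\in\R^n$ whose maximum
over $P$ is attained at $v$. We need two standard facts.
\begin{enumerate}
\item[(a)] The cone $C_v$ is generated by the rows that are tight at $v$, and
$\bigcup_v C_v$ is the convex cone generated by all rows.
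\item[(b)] If $v\ne w$, then $\dim(C_v\cap C_w)\le n-1$. If in addition $v$ and
$w$ are not adjacent, then $\dim(C_v\cap C_w)\le n-2$.
\end{enumerate}
Fact (a) is linear programming duality. Fact (b) holds because every
$c\in C_v\cap C_w$ is constant on the smallest face of $P$ containing $v$ and
$w$, and this face is an edge or has dimension at least two. For
$c\in\bigcup_vC_v$, let $\opt(c)$ be the vertex whose cone contains $c$. Ties
occur only on a set of measure zero, and we break them by a fixed order of the
vertices.

Put
\[
  Q=\conv\{0,a_1,\dots,a_m\},\qquad R=2n\Delta .
\]
The polytope $Q$ is full-dimensional and is covered by the normal cones. The
first lemma says that these cones are wide in comparison with $Q$.

\begin{lemma}\label{lem:wide}
For every vertex $v$ there is a point $g_v\in Q$ such that
\begin{equation}\label{eq:wide}
  g_v+\frac{p-q}{R}\in C_v\qquad\text{for all }p,q\in Q .
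\end{equation}
\end{lemma}

Now fix a vertex $u$, draw $c$ uniformly from $Q$, and move from $g_u$ to $c$
along the segment
\[
  c_t=(1-t)g_u+tc,\qquad 0\le t\le 1 .
\]
For each fixed $t>0$, the point $c_t$ is uniform in $(1-t)g_u+tQ$, so almost
surely it lies in exactly one normal cone. The second lemma says that a short
step seldom changes the optimum.

\begin{lemma}\label{lem:step}
For $0<s<t\le1$ one has
$\Pr[\opt(c_s)\ne\opt(c_t)]\le nR\ln(t/s)$.
\end{lemma}

Each lemma takes a few lines, see Section~\ref{sec:cones}. The theorem follows
by adding up the steps.

\begin{theorem}\label{thm:main}
If $A\in\Z^{m\times n}$ has no $n\times n$ sub-determinant exceeding $\Delta$
in absolute value, then $P=\{x\in\R^n\colon Ax\le b\}$, bounded or not, has
diameter at most $2nR\ln R=4\Delta n^2\ln(2n\Delta)$.
\end{theorem}

\begin{proof}
By \eqref{eq:wide}, the point $c_{1/R}=g_u+(c-g_u)/R$ lies in $C_u$, so
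$\opt(c_{1/R})=u$ almost surely. Take equally spaced numbers
$1/R=t_0<\dots<t_N=1$, and let $X_N$ count the changes of vertex in the
sequence
\[
  u=\opt(c_{t_0}),\ \opt(c_{t_1}),\ \dots,\ \opt(c_{t_N})=\opt(c).
\]
By Lemma~\ref{lem:step}, for every $N$,
\[
  \E X_N\le nR\sum_{k=1}^N\ln\frac{t_k}{t_{k-1}}=nR\ln R .
\]

For large $N$ the changes follow edges. Indeed, let $v\ne w$ be non-adjacent.
If $c_t\in C_v\cap C_w$ for some $t>0$, then $c$ lies in the linear span of
$g_u$ and $C_v\cap C_w$, which is a proper subspace by~(b). Hence, almost
surely, the segment $[c_{1/R},c]$ meets $C_v$ and $C_w$ in disjoint compact
sets, and a sufficiently short step cannot lead from one to the other. There
are finitely many pairs $v,w$, so almost surely $d(u,\opt(c))\le X_N$ for all
large $N$. Fatou's lemma gives
\[
  \E\, d(u,\opt(c))\le\liminf_{N\to\infty}\E X_N\le nR\ln R .
\]
The distribution of $c$ does not depend on $u$. Thus any two vertices $u,u'$
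satisfy
\[
  d(u,u')\le \E\, d(u,\opt(c))+\E\, d(u',\opt(c))\le 2nR\ln R .\qedhere
\]
\end{proof}

\noindent\textit{Remarks.}
That small sub-determinants force wide normal cones is the insight
of~\cite{BDEHN}. The closest proof to ours is that of Dadush and
H\"ahnle~\cite{DH}, and we take its plan: start deep inside a normal cone,
travel to a random objective, and count the cones on the way. They build on
work of Bonifas and Dadush~\cite{BD} on Voronoi graphs of lattices, which
already counts crossings in small steps and measures distances by a convex body
adapted to the problem.

The proof in~\cite{DH} follows three segments defined by an exponentially
distributed vector, conditioned on its norm. Its work lies in two separate
crossing estimates, obtained from surface measures on the facets of the cones.
The simplification here is that Lemma~\ref{lem:step}, which compares the
volumes of two homothetic bodies, replaces both estimates. The better bound
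comes from measuring width by $Q$ in place of the Euclidean ball.

\subsection*{Organization of this note}

Section~\ref{sec:cones} proves the two lemmas and so completes the proof of
Theorem~\ref{thm:main}. Section~\ref{sec:remarks}, on which that proof does not
depend, treats the variants stated at the end of~\cite{BDEHN}.

\section{Crossing the normal cones}\label{sec:cones}

\subsection{The width of a normal cone}

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
Choose a basis of $\R^n$ among the rows tight at $v$, and let $g_v$ be the
average of these $n$ rows. By Cramer's rule, each coordinate of a row $a_i$ in
this basis is a quotient of two integers, with numerator at most $\Delta$ in
absolute value. By convexity, every point of $Q$ has its coordinates in
$[-\Delta,\Delta]$. So each coordinate of $g_v+(p-q)/R$ is at least
$1/n-2\Delta/R=0$, and this point lies in $C_v$.
\end{proof}

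\subsection{The probability of leaving a normal cone}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $h=R(t-s)$. Since $nh/t=nR(1-s/t)\le nR\ln(t/s)$, it is enough to bound
the probability by $nh/t$, and we may assume $h<t$. The point $c_t$ is uniform
in the first of the two bodies
\[
  K=(1-t)g_u+tQ,\qquad K'=(1-t)g_u+(t-h)Q .
\]
By (a), the normal cones cover $K'$. Cut $K'$ along the cones and push each
piece further into its own cone, as in Figure~\ref{fig:push}:
\[
  K_v=(K'\cap C_v)+hg_v .
\]
We have $K_v\subseteq K$, because $g_v\in Q$ and $Q$ is convex. We also have
$K_v\subseteq C_v$, because $g_v\in C_v$, so the moved pieces still overlap
only in sets of measure zero. Therefore
\[
  \Pr\Big[c_t\in\bigcup_vK_v\Big]=\frac{\vol(K')}{\vol(K)}
  =\Big(1-\frac ht\Big)^n\ge1-\frac{nh}t .
\]
If $c_t\in K_v$, write $c_t=y+hg_v$ with $y\in C_v$. Then \eqref{eq:wide} gives
\[
  c_s=c_t+(t-s)(g_u-c)=y+h\Big(g_v+\frac{g_u-c}R\Big)\in C_v .
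\]
So with probability at least $1-nh/t$ the points $c_s$ and $c_t$ lie in a
common normal cone. As ties have probability zero, the lemma follows.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.65]
\foreach \x/\h in {0/0, 7/0.25}{
  \begin{scope}[shift={(\x,0)}]
    \foreach \sx in {-1,1}{\foreach \sy in {-1,1}{
      \begin{scope}[shift={(\sx*\h,\sy*\h)}]
        \clip (0,0) rectangle (3*\sx,3*\sy);
        \fill[gray!35] (2.3,.4)--(.4,2.3)--(-1.5,.4)--(.4,-1.5)--cycle;
      \end{scope}}}
    \draw (2.8,.4)--(.4,2.8)--(-2,.4)--(.4,-2)--cycle;
    \draw[dashed] (-2.4,0)--(3.2,0) (0,-2.4)--(0,3.2);
    \node at (2,2) {$K$};
  \end{scope}}
\node at (.8,.8) {$K'$};
\node at (8,1) {$K_v$};
\end{tikzpicture}
\caption{The pieces of $K'$ move away from the boundaries of the cones
(dashed) and stay in $K$.}
\label{fig:push}
\end{figure}

\section{Remarks}\label{sec:remarks}

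\subsection{Other measures of width}

The integrality of $A$ and the choice of $Q$ matter only in
Lemma~\ref{lem:wide}. The rest of the proof gives the bound $2nR\ln R$ for any
real matrix $A$ under the following hypothesis.
\begin{enumerate}
\item[(W)] $Q\subseteq\bigcup_vC_v$ is a full-dimensional compact convex set,
$R>1$, and every vertex $v$ has a point $g_v\in Q$ satisfying~\eqref{eq:wide}.
\end{enumerate}

Suppose that every $C_v$ contains a ball of radius $\tau\le1$ with center in
the Euclidean unit ball $B_n$. Then (W) holds for $Q=B_n\cap\bigcup_vC_v$ and
$R=2/\tau$. The diameter is thus at most $(4n/\tau)\ln(2/\tau)$, which recovers
the diameter bound of~\cite[Theorem~3]{DH}.

In the setting of~\cite{BR} and \cite[Section~4.2]{BDEHN}, the rows may be
taken to be unit vectors, and in every basis of rows each one has distance at
least $\delta$ from the span of the others. The coordinates of a unit vector in
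such a basis are at most $1/\delta$ in absolute value. So the proof of
Lemma~\ref{lem:wide} applies with $1/\delta$ in place of $\Delta$, and the
diameter is at most $(4n^2/\delta)\ln(2n/\delta)$.

\subsection{Is $\Delta$ needed in the logarithm?}

It is not, if one is willing to quote two classical results. The
Brunn--Minkowski inequality~\cite{Gar} states that
$\vol(X+Y)^{1/n}\ge\vol(X)^{1/n}+\vol(Y)^{1/n}$ for non-empty compact
$X,Y\subseteq\R^n$. Hoffman's bound~\cite{Hof} states that, for a fixed
feasible system of linear inequalities, the distance from a point to the
solution set is at most a constant times its largest violation. We combine the
translation argument with the breadth-first search of~\cite{BDEHN} and the
usual derivation of isoperimetry from Brunn--Minkowski.

\begin{proposition}\label{prop:log}
Under hypothesis \textup{(W)}, the diameter of $P$ is at most
$2\lceil2nR\ln(2n)\rceil$.
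\end{proposition}

\begin{proof}
Normalize volume so that $\vol(Q)=1$, and fix a vertex $u$. Let $S_j$ be the
union of the sets $Q\cap C_v$ with $d(u,v)\le j$, and let
$r_j=\vol(S_j)^{1/n}$. Since $S_0\supseteq g_u+(Q-g_u)/R$, we have
$r_j\ge1/R$. For $0<\varepsilon<1/R$ put
$T=(1-\varepsilon)S_j+\varepsilon Q\subseteq Q$. By Brunn--Minkowski,
\begin{equation}\label{eq:bm}
  \vol(T)\ge\big(r_j+\varepsilon(1-r_j)\big)^n
  \ge r_j^n+\varepsilon nr_j^{n-1}(1-r_j).
\end{equation}
Every point of $T$ can be moved into $S_j$ by adding a vector
$\varepsilon(p-q)$ with $p,q\in Q$. We use this to bound $\vol(T\cap C_v)$
when $d(u,v)>j$.

Let $d(u,v)=j+1$. By \eqref{eq:wide}, the subset
$(1-\varepsilon R)(Q\cap\inte C_v)+\varepsilon Rg_v$ of $Q\cap C_v$ stays in
$\inte C_v$ when such a vector is added. As $\inte C_v$ misses $S_j$, this
subset misses $T$. Hence $\vol(T\cap C_v)\le\varepsilon nR\vol(Q\cap C_v)$.

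Let $d(u,v)\ge j+2$. A point of $T\cap C_v$ is within distance
$O(\varepsilon)$ of some $C_w$ with $d(v,w)\ge2$, and so, by Hoffman's bound,
within distance $O(\varepsilon)$ of $C_v\cap C_w$. Since $T\subseteq Q$, fact
(b) gives $\vol(T\cap C_v)=O(\varepsilon^2)$.

Altogether,
$\vol(T)\le r_j^n+\varepsilon nR(r_{j+1}^n-r_j^n)+O(\varepsilon^2)$. Comparing
with \eqref{eq:bm} as $\varepsilon\to0$, we get $r_{j+1}^n\ge r_j^n(1+z)$,
where $z=(1-r_j)/(Rr_j)\in[0,1]$. In this range $(1+z)^{1/n}\ge1+z/(2n)$, so
\[
  1-r_{j+1}\le\Big(1-\frac1{2nR}\Big)(1-r_j).
\]
For $j=\lceil2nR\ln(2n)\rceil$ it follows that $r_j>1-1/(2n)$, and thus
$\vol(S_j)>1/2$. The sets $S_j$ of any two starting vertices therefore overlap
in positive volume, so some vertex is within distance $j$ of both.
\end{proof}

Write $\Delta_k$ for the largest absolute value of a $k\times k$
sub-determinant of the integer matrix $A$. Proposition~\ref{prop:log} bounds
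the diameter by $O(\Delta_nn^2\log n)$. By Laplace expansion,
$\Delta_n\le n\Delta_1\Delta_{n-1}$, so the diameter is also
$O(\Delta_1\Delta_{n-1}n^3\log n)$. This implies the refined bounds
of~\cite[Section~4.1]{BDEHN}.

Linear growth in $\Delta$ is unavoidable (compare~\cite[Proposition~4]{Blu}).
The system $kx_1-x_2\le k^2$, $k=0,\dots,\Delta$, has sub-determinants in
$[-\Delta,\Delta]$, and the graph of the polyhedron it defines is a path on
$\Delta$ vertices.

\end{document}
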